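# Near-Optimal Privacy–Accuracy Trade-offs for Fast John Ellipsoid Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The John ellipsoid of a polytope $\{x:\|Ax\|_\infty\le1\}$, where $A\in\mathbb R^{n\times d}$, is a basic tool in optimization and experimental design. Li, Liang, Shi, Song and Yu studied its computation under $(\epsilon,\delta)$-differential privacy, where neighboring inputs differ by moving one row a distance at most $\epsilon_0$. We determine, nearly exactly, how large $\epsilon_0$ can be.

Let $r=\sigma_{\min}(A)/\sqrt n$, and let $\delta\le\epsilon/n$ be inverse polynomial in $n$. Our algorithm releases $(1+\xi)$-approximate John weights whenever $\epsilon_0\lesssim \epsilon\xi r\sqrt d/(\log^2(1/\xi)\log n)$. It also releases an approximate John ellipsoid if, in addition, $\epsilon_0\lesssim\epsilon r\sqrt{\xi/\log n}$. For $n\ge2d$, we prove that these conditions are necessary up to the factor $\log^2(1/\xi)$. The algorithm is private on every input and discards no constraint, and neither condition involves the condition number. It takes $O(\xi^{-1}\log n)$ iterations and $\widetilde O(\xi^{-2}(\mathrm{nnz}(A)+n+d^\omega))$ time.

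## 1 Introduction

The John ellipsoid of a convex body is its inscribed ellipsoid of largest volume [Joh48]. It is used to round bodies before sampling, to explore in linear bandits, and to design experiments [Tod16]. We consider the following bodies.

**Definition 1.1** (Symmetric polytope). A matrix $A\in\mathbb R^{n\times d}$ of rank $d$, with rows $a_i^\top$, defines $P=\{x\in\mathbb R^d:\|Ax\|_\infty\le1\}$. We write $E^*$ for the John ellipsoid of $P$.

Cohen, Cousins, Lee and Yang [CCLY19] approximate $E^*$ by repeatedly reweighting the rows. Li, Liang, Shi, Song and Yu [LLS+24] add noise to this iteration in order to hide small changes to a row. Their main theorem treats changes of size $\epsilon_0\le1/\mathrm{poly}(n)$. It uses $\Theta(\xi^{-2}(\log(n/\delta_0)+(L\epsilon_0)^{-2}))$ iterations, where $\delta_0$ is the failure probability and $L$ is a Lipschitz constant that grows with the condition number. The radius $\epsilon_0$ measures how much about a row is protected, which raises the question:

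> *What is the largest change to a constraint that can be hidden while the John ellipsoid is still computed accurately?*

### 1.1 Our Contributions

We keep the privacy model of [LLS+24].

**Definition 1.2** (Neighboring polytopes). Two matrices are *$\epsilon_0$-close* if they differ in at most one row, by a vector of Euclidean norm at most $\epsilon_0$.

**Definition 1.3** (Differential privacy). An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal M(A)\in\mathcal S]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal S]+\delta$ for all $\epsilon_0$-close $A,A'$ and all events $\mathcal S$.

There are two natural outputs: the weights on the rows, and the ellipsoid itself (Definition 3.2). Forming the ellipsoid from the weights requires $A$, so under privacy these are different problems.

**Theorem 1.4** (Main results, informal version of Theorems 4.1 and 4.2). *Let $n\ge2d$, $\epsilon\le1$ and $n^{-O(1)}\le\delta\le\epsilon/n$, and consider inputs with $\sigma_{\min}(A)\ge r\sqrt n$. Up to a factor $O(\log^2(1/\xi))$, the largest $\epsilon_0$ at which an $(\epsilon,\delta)$-DP algorithm can give a $(1+\xi)$-approximation is*

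$$
\frac{\epsilon\,\xi\,r\sqrt d}{\log n}\ \text{ for the weights},\qquad
\epsilon\,r\min\Big\{\frac{\xi\sqrt d}{\log n},\sqrt{\frac{\xi}{\log n}}\Big\}\ \text{ for the weights and the ellipsoid}.
$$

*One algorithm attains both, within that factor, in $O(\xi^{-1}\log n)$ iterations.*

The table compares the results in this regime. Constants are omitted, and $\kappa$ is the condition number of $A$.

| | Radius $\epsilon_0$ for the weights | Iterations |
|---|---|---|
| [LLS+24] (see Remark 4.3) | $\epsilon\xi^2r/(\kappa^3\log n)$ | $\xi^{-2}(\log n+(L\epsilon_0)^{-2})$ |
| Theorem 4.1 | $\epsilon\xi r\sqrt d/(\log^2(1/\xi)\log n)$ | $\xi^{-1}\log n$ |
| Limit for any algorithm (Theorem 4.2) | $\epsilon\xi r\sqrt d/\log n$ | |

For example, unit rows in isotropic position have $r\sqrt d=1$. For constant $\epsilon$ and $\xi$, our weights then hide changes of size $\Omega(1/\log n)$ in every dimension.

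The proof has three main parts.

- **A dimension-free Lipschitz bound.** The law of a noisy Gaussian sketch is Lipschitz in $A$, with a constant independent of $n$, $d$ and $\kappa$ (Theorem 5.1).
- **A multiscale estimator of leverage scores.** Random threshold tests make the radius nearly linear in $\xi$. The progress of the iteration itself bounds their variance (Lemmas 7.1 and 7.2).
- **Lower bounds.** We prove limits for both outputs. They show that the ellipsoid is strictly harder to release than the weights in high dimension (Theorem 4.2).

**Roadmap.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the algorithms and main theorems. Sections 5, 6 and 7 treat sensitivity, privacy and convergence, and Section 8 outlines the lower bounds. Section 9 concludes. Full proofs are in the appendix.

## 2 Related Work

**John Ellipsoid Algorithms.** The book [Tod16] covers the classical methods. We take the multiplicative iteration, the averaging argument and the Gaussian sketch from [CCLY19]. Later papers reduce the cost of an iteration [SYYZ22, WY24], or reach high accuracy after an instance-dependent setup [LYJ+26]. None of these is private.

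**Private John Ellipsoids.** The closest work is [LLS+24], and we know of no later improvement or lower bound in its model. Mahpud, Omer and Sheffet [MOS26] let one row change arbitrarily. In that model some constraints must be discarded. They add noise to the weighted covariance matrix, and prove accuracy when $n$ is large and the rows satisfy an anti-concentration condition. Their guarantee is incomparable with ours, which keeps every constraint under the weaker neighbor relation.

**Privacy and Multiplicative Weights.** Gaussian samples with a data-dependent covariance were shown to be private in [BBDS12, AKT+23]. They have been combined with log-determinant objectives for private cut release [EKKL20, LM26]. We compose such samples by the moment method of [ACG+16]. Capping weights by a Bregman projection is due to [HW01]; it is used for privacy in [HRRU14] and for John ellipsoids in [MOS26]. Our update by factors $1/(1-x)$ is a relative of the Prod rule [CMS07]. The lower bounds use packing and group privacy, in the tradition of [HT10, SU16].

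## 3 Preliminary

### 3.1 Notations

Logarithms are natural. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. We write $\mathrm{nnz}(A)$ for the number of nonzero entries and $\omega$ for the matrix multiplication exponent. Running times count real arithmetic operations and random draws.

For $Q\succ0$, let $E(Q)=\{x:x^\top Qx\le1\}$. Its volume is proportional to $(\det Q)^{-1/2}$, and $E(Q)\subseteq P$ exactly when $a_i^\top Q^{-1}a_i\le1$ for all $i$. For $w\in\mathbb R_{\ge0}^n$, let $Q(w)=A^\top\mathrm{diag}(w)A$.

### 3.2 Background on the John Ellipsoid

**Fact 3.1** (Optimality conditions, [Tod16]). *There is $w^*\ge0$ with $\sum_iw_i^*=d$ such that $Q_*=Q(w^*)$ satisfies $E^*=E(Q_*)$. Moreover $a_i^\top Q_*^{-1}a_i\le1$ for all $i$, with equality when $w_i^*>0$.*

**Definition 3.2** (Approximation). A vector $v\ge0$ gives *$(1+\xi)$-approximate weights* if $\sum_iv_i=d$, $Q(v)\succ0$, and $a_i^\top Q(v)^{-1}a_i\le1+\xi$ for all $i$. An ellipsoid $E=E(Q)$ is a *$(1+\xi)$-approximate ellipsoid* if $E\subseteq P$ and $\mathrm{vol}(E)\ge e^{-\xi d/2}\mathrm{vol}(E^*)$.

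The first notion is the guarantee in the main theorem of [LLS+24]. The second is the volume guarantee that such weights give to someone who knows $A$ [CCLY19].

### 3.3 Ridge Leverage Scores

For $w\ge0$ and $t>0$, define

$$
M_t=(Q(w)+tI)^{-1},\qquad h_i(w,t)=a_i^\top M_ta_i,\qquad q_i(w,t)=a_i^\top M_t^2a_i .
$$

**Fact 3.3.** *The following hold.*

1. *$w_ih_i\le1$ and $\sum_iw_ih_i\le d$.*
2. *$tq_i\le h_i$ and $\sum_iw_iq_i\le\operatorname{tr}M_t$.*
3. *If $a_i\ne0$, then $\log h_i$ is convex in $w$.*
4. *$\log(1+h_i)$ is convex in $t$, with derivative $-q_i/(1+h_i)$.*

*Proof.* Parts 1 and 2 follow from $w_ia_ia_i^\top\preceq Q(w)\preceq M_t^{-1}$ and $tM_t\preceq I$. For Part 3, the function $1/h_i=\min\{x^\top(Q(w)+tI)x:a_i^\top x=1\}$ is positive and concave in $w$. For Part 4, diagonalize $Q(w)$ to write $1+h_i=1+\sum_jc_j/(\lambda_j+t)$ with $c_j,\lambda_j\ge0$. A sum of log-convex functions is log-convex, and $\partial_th_i=-q_i$. ∎

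## 4 Main Results

**Theorem 4.1** (Main result). *There is an absolute constant $c>0$ with the following property. Let $\xi,\delta,\delta_0\in(0,0.1)$, $0<\epsilon\le\log(1/\delta)$, $\epsilon_0>0$ and $\Lambda=\log(n/(\delta\delta_0))$. There is an algorithm that is $(\epsilon,\delta)$-DP on all inputs and returns a vector $v$ and an ellipsoid $E$. With $r=\sigma_{\min}(A)/\sqrt n$, the following hold with probability at least $1-\delta_0$.*

- ***Weights.*** *The vector $v$ gives $(1+\xi)$-approximate weights, provided that*
$$
\epsilon_0\le\frac{c\,\epsilon\,\xi\,r\sqrt d}{\log^2(1/\xi)\sqrt{\Lambda\log(1/\delta)}}.\tag{1}
$$
- ***Ellipsoid.*** *$E$ is a $(1+\xi)$-approximate ellipsoid and $P\subseteq(1+\sqrt\xi)\sqrt d\,E$, provided that (1) holds and*
$$
\epsilon_0\le\frac{c\,\epsilon\sqrt\xi\,r}{\sqrt{\log(1/\delta)}}.\tag{2}
$$
*If (2) also holds with $\xi$ in place of $\sqrt\xi$, then $P\subseteq(1+\xi)\sqrt d\,E$.*

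*The algorithm makes $O(\xi^{-1}\log(n/\delta_0))$ iterations and runs in expected time $\widetilde O(\xi^{-2}(\mathrm{nnz}(A)+n+d^\omega))$. Here $\widetilde O$ hides factors polylogarithmic in $n$, $1/\xi$, $1/\delta$, $1/\delta_0$ and $2+\|A\|_F/\epsilon_0$.*

The algorithm does not need to know $r$. Its privacy guarantee holds for all pairs with $\|A-A'\|_F\le\epsilon_0$, even if every row changes.

**Theorem 4.2** (Lower bounds). *There are absolute constants $C>0$ and $\xi_0\in(0,0.1)$ with the following property. Let $n\ge2d$, $0<\epsilon\le1$, $0<\xi\le\xi_0$ and $r>0$. Suppose that an $(\epsilon,\delta)$-DP algorithm succeeds with probability at least $2/3$ on every $A$ with $\sigma_{\min}(A)\ge r\sqrt n$.*

1. *If its task is to return $(1+\xi)$-approximate weights, and $s_1=\log\min\{n,\epsilon/\delta\}\ge10$, then $\epsilon_0\le30\,\epsilon\xi r\sqrt d/s_1$.*
2. *If its task is to return a $(1+\xi)$-approximate ellipsoid, and $s_2=\lfloor\min\{d/2,\log(\epsilon/\delta)\}\rfloor\ge35$, then $\epsilon_0\le C\epsilon r\sqrt{\xi/s_2}$.*

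For large $n$ and small $\xi$, these theorems give Theorem 1.4. Indeed, if $d<\log n$, the minimum there is its first term, and otherwise $s_2=\Theta(\log n)$. When $d\ge\xi^{-1}\log^4(1/\xi)\log n$, the radius for the ellipsoid is determined up to a constant factor.

**Remark 4.3** (Comparison with [LLS+24]). That paper states only $\epsilon_0\le1/\mathrm{poly}(n)$, so the entry in our table is read off from its proofs. The proof of its Theorem C.15 produces a constant $L=\Omega(\kappa^3/r)$. Its noise scale is $\Omega(L\epsilon_0\sqrt{T\log(1/\delta)}/\epsilon)$, where $T=\Omega(\xi^{-2}\log n)$. Its convergence proof takes this scale to be $O(\xi)$, which forces the tabulated restriction. Its algorithm also returns the exact matrix $Q(v)$. Together with $v$, this matrix distinguishes neighboring inputs, so we read its privacy claim as concerning $v$ alone. Our proofs use none of its results.

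We now give the algorithms. For a small absolute constant $c_0$, set

$$
\tau=\frac{\xi}{60},\quad \ell=\log\frac1\tau,\quad T=\Big\lceil\frac{\log(4n/\delta_0)}{\tau}\Big\rceil,\quad J=\Big\lceil\frac{100\ell}{\tau}\Big\rceil,\quad m=2\lceil17\ell\rceil,\quad \beta=\frac{c_0\,\epsilon\,\tau}{\ell^2\sqrt{\Lambda\log(1/\delta)}} .
$$

Let $\chi,\chi'$ be independent $\chi_m^2$ variables, and define

$$
\zeta=4\chi'/\chi-1,\qquad b=\mathbb E\big[\zeta^{-1}\mathbf 1\{\zeta\ge1\}\big].
$$

The number $b$ depends only on $m$. It is the integral of an explicit rational function and can be precomputed. Lemma D.1 shows that $b\ge1/7$.

> **Algorithm 1: Private score estimates**
>
> **Probe**$(w,t,\rho,s)$
> 1. For $j\in[s]$, independently draw $x_j\sim\mathcal N(0,M_t+\rho tM_t^2)$ and $z_j\sim\mathcal N(0,I_n)$. Set $y_j=Ax_j+z_j$.
> 2. Return $U\in\mathbb R^n$, where $U_i=\frac1s\sum_jy_{j,i}^2$.
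>
> **Factor**$(w)$
> 1. Set $F\gets\mathrm{Probe}(w,1,0,J)$.
> 2. Perform the following *test* $J$ times, independently.
>    - Draw $(t,f)$ uniformly from $[0,1]^2$. Skip this test if $t<\tau$ or $f<\tau/\ell$.
>    - Set $U\gets\mathrm{Probe}(w,t,1/f,m)$ and $U'\gets\mathrm{Probe}(w,t,0,m)$.
>    - For each $i$ with $U_i>4U_i'$, divide $F_i$ by $1-1/(Jbt)$.
> 3. Return $F$.

> **Algorithm 2: Private John weights**
> 1. Within this algorithm, replace $A$ by $(\beta/\epsilon_0)A$. Set $p_1=\mathbf 1\in\mathbb R^n$.
> 2. For $k=1,\dots,T$:
>    - Set $w_{k,i}=\min\{\lambda_kp_{k,i},2\}$, choosing $\lambda_k>0$ so that $\sum_iw_{k,i}=d$.
>    - Set $F_k\gets\mathrm{Factor}(w_k)$ and $p_{k+1,i}=p_{k,i}F_{k,i}$.
> 3. Set $\bar w=\frac1T\sum_kw_k$. Return $v=(\bar w+\tau\frac dn\mathbf 1)/(1+\tau)$.

> **Algorithm 3: Private ellipsoid from the weights $v$**
> 1. Set $\pi_i=\min\{1,4\Lambda\xi^{-2}v_i\}$. Independently, set $u_i=v_i/\pi_i$ with probability $\pi_i$, and $u_i=0$ otherwise.
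> 2. Set $\sigma=4\epsilon_0\sqrt{\log(2/\delta)}/\epsilon$ and $\widetilde A=A+\sigma G$, where $G$ has i.i.d. $\mathcal N(0,1)$ entries.
> 3. Set $\gamma=2C_0\sigma^2(d+\Lambda/\xi)$ and $\widehat Q=\widetilde A^\top\mathrm{diag}(u)\widetilde A+\gamma I$.
> 4. Return $E=E((1+C_1\xi)\widehat Q)$.

The absolute constants $C_0,C_1$ are fixed in Appendix D.4.

The design has the following motivation. The factor $F_{k,i}$ estimates $1+h_i(w_k,\tau)$, so Algorithm 2 is a damped form of the iteration in [CCLY19]. One sample in Probe has squared sensitivity $O(\beta^2(1+\rho)/t)$. Drawing all samples at $t=\tau$ would therefore give a radius proportional to $\xi^{3/2}$. Instead, Factor estimates the score at the cheap level $t=1$ and corrects it using

$$
\log\frac{1+h_i(w,\tau)}{1+h_i(w,1)}=\int_\tau^1\theta_i(t)\frac{dt}{t},\qquad \theta_i(t):=\frac{t\,q_i(w,t)}{1+h_i(w,t)}\in[0,1].\tag{3}
$$

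This identity follows from Fact 3.3. Each test compares $\theta_i(t)$ with a random threshold $f$. Its cost is proportional to $1/(tf)$, which averages to only $O(\ell^2)$.

## 5 Lipschitz Analysis of Noisy Sketches

For positive definite matrices, let $\mathsf d(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$. Each vector $y_j$ in Probe is a centered Gaussian with covariance

$$
\Sigma(A)=I_n+A(M_t+\rho tM_t^2)A^\top,
$$

where $M_t$ also depends on $A$.

**Theorem 5.1** (Lipschitz bound). *For all $w\in[0,2]^n$, $t>0$, $\rho\ge0$ and $A,A'\in\mathbb R^{n\times d}$,*

$$
\mathsf d(\Sigma(A),\Sigma(A'))\le8\sqrt{(1+\rho)/t}\;\|A-A'\|_F .
$$

The proof, in Appendix B, differentiates along the segment from $A$ to $A'$. Measuring the change relative to $\Sigma$ removes all dependence on the size of $A$.

## 6 Differential Privacy Analysis

**Theorem 6.1** (Privacy). *The joint output $(v,E)$ of Algorithms 2 and 3 satisfies the $(\epsilon,\delta)$-DP inequality for all $A,A'$ with $\|A-A'\|_F\le\epsilon_0$.*

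The proof, in Appendix C, shows that $\widetilde A$ and all the vectors $y_j$ could be published. The outputs are computed from these without further access to $A$.

## 7 John Ellipsoid Algorithm Convergence

The first lemma describes one call to Factor.

**Lemma 7.1** (Moments of the factor). *Let $F=\mathrm{Factor}(w)$, $h_i=h_i(w,\tau)$ and $q_i=q_i(w,\tau)$. Then $F_i>0$ almost surely, and*

$$
\mathbb E[1/F_i]\le\frac{e^{8\tau}}{1+h_i},\qquad \mathbb E[F_i]\le e^{8\tau}\Big(1+h_i+\frac{\tau q_i}6\Big).
$$

The term $\tau q_i/6$ comes from the variance of the tests. Its weighted sum is at most $\tau\operatorname{tr}(M_\tau)/6$, which can be large in a single iteration. The next lemma bounds this trace by the quantities that the iteration drives down.

**Lemma 7.2** (Trace bound). *If $\frac dnA^\top A\succeq I$, $w\ge0$ and $\sum_iw_i=d$, then*

$$
\sum_iw_i^*\log\frac{1+h_i(w,\tau)}2\ \ge\ \frac\tau3\operatorname{tr}M_\tau-\frac32\tau d .
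$$

A telescoping argument combines the two lemmas.

**Theorem 7.3** (Accuracy of the weights). *If $\epsilon_0\le\beta r\sqrt d$, then with probability at least $1-\delta_0/2$, Algorithm 2 returns $(1+\xi)$-approximate weights $v\in(0,2]^n$.*

The cap on the weights prevents the noise in any one row from dominating Algorithm 3.

**Theorem 7.4** (Accuracy of the ellipsoid). *Let $v\in(0,2]^n$ be $(1+\xi)$-approximate weights, and suppose that $\gamma\le\xi dr^2$. With probability at least $1-\delta_0/2$, the output of Algorithm 3 satisfies*

$$
E\subseteq P\subseteq(1+O(\xi+\sigma/r))\sqrt d\,E,\qquad \mathrm{vol}(E)\ge e^{-O(\xi d)}\mathrm{vol}(E^*).
$$

All four statements are proved in Appendix D.

## 8 Lower Bounds

For the weights, we split the rows into $d$ blocks of parallel vectors and lengthen one row per block by a factor $1+\Theta(\xi)$. Accurate weights identify the long row in half of the blocks, with no false identification. This task is as hard as picking one item out of $\Omega(n)$.

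For the ellipsoid, we hide a random sign matrix in a shear of determinant one. An accurate ellipsoid reveals almost all the signs. Group privacy, applied to a segment of $s_2$ signs in one row, rules this out when $\epsilon_0$ is too large. Appendix E gives both proofs.

## 9 Conclusion

For inverse-polynomial $\delta$, we have determined the worst-case privacy radius of John ellipsoid computation in the model of [LLS+24], up to a factor $O(\log^2(1/\xi))$. For the ellipsoid in high dimension, the bounds match up to a constant. We leave open whether the factor $\log^2(1/\xi)$ is needed, and what the exact radius is for other ranges of $\delta$.

## References

- [ACG+16] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS 2016.
- [AKT+23] D. Alabi, P. K. Kothari, P. Tankala, P. Venkat, F. Zhang. Privately estimating a Gaussian: efficient, robust and optimal. STOC 2023.
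- [BBDS12] J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
- [Bha07] R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.
- [CCLY19] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT 2019.
- [CMS07] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- [CW13] K. L. Clarkson, D. P. Woodruff. Low rank approximation and regression in input sparsity time. STOC 2013.
- [EKKL20] M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. SODA 2020.
- [HRRU14] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [HW01] M. Herbster, M. K. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.
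- [Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. Courant Anniversary Volume, 1948.
- [LLS+24] X. Li, Y. Liang, Z. Shi, Z. Song, J. Yu. Fast John ellipsoid computation with differential privacy optimization. arXiv:2408.06395.
- [LM26] C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.
- [LYJ+26] X. Li, J. Yu, J. Jiang, J. Gao, A. Han. Beyond averaging in John ellipsoid approximation: high-accuracy algorithms in the leverage-score model. arXiv:2606.20082.
- [MOS26] B. Mahpud, D. Omer, O. Sheffet. Differentially private approximation of the John ellipsoid. arXiv:2609.32606.
- [NN13] J. Nelson, H. L. Nguyen. OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS 2013.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 2016.
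- [SYYZ22] Z. Song, X. Yang, Y. Yang, T. Zhou. Faster algorithm for structured John ellipsoid computation. arXiv:2211.14407.
- [Tod16] M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [WY24] D. P. Woodruff, T. Yasuda. John ellipsoids via lazy updates. NeurIPS 2024.

# Appendix

**Roadmap.** Appendix A lists standard tools. Appendices B, C and D prove the results of Sections 5, 6 and 7. Appendix E proves Theorem 4.2, and Appendix F proves Theorem 4.1.

## A Basic Tools

**Fact A.1** (Group privacy). *If $\mathcal M$ is $(\epsilon,\delta)$-DP and $A,A'$ are joined by $g$ steps between $\epsilon_0$-close matrices, then $\Pr[\mathcal M(A)\in\mathcal S]\le e^{g\epsilon}(\Pr[\mathcal M(A')\in\mathcal S]+\delta/\epsilon)$.*

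**Fact A.2** ([Bha07, Section 6.1]). *A smooth path $(\Sigma_s)_{s\in[0,1]}$ of positive definite matrices satisfies $\mathsf d(\Sigma_0,\Sigma_1)\le\int_0^1\|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\|_F\,ds$.*

**Fact A.3** (Chevet's inequality and Gaussian concentration; see [Ver18]). *Let $H$ be a fixed matrix, and let $G$ have $k$ columns and i.i.d. $\mathcal N(0,1)$ entries. With probability at least $1-e^{-s^2/2}$, we have $\|HG\|\le\|H\|_F+\|H\|(\sqrt k+s)$. Also, a matrix of independent uniform signs with at most $d$ rows and columns has expected norm $O(\sqrt d)$.*

**Fact A.4** (Matrix Chernoff bound, [Tro12]). *Let $X_i$ be independent positive semidefinite $k\times k$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=I$. For $\xi\in(0,1)$,*

$$
\Pr\Big[\lambda_{\min}\Big(\sum_iX_i\Big)\le1-\xi\Big]\le ke^{-\xi^2/(2R)},\qquad
\Pr\Big[\lambda_{\max}\Big(\sum_iX_i\Big)\ge1+\xi\Big]\le ke^{-\xi^2/(3R)}.
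$$

Deterministic summands need not obey the norm bound, since they can be split into small pieces.

**Fact A.5** (Preconditioning by sparse embeddings, [CW13, NN13]). *Let $H\in\mathbb R^{N\times d}$ have rank $d$, and let $x=(H^\top H)^{-1}y$. Given $H$, $y$ and $\eta\in(0,1/2)$, one can compute $\tilde x$ with $\|H(\tilde x-x)\|\le\eta\|Hx\|$, with probability at least $1-\eta$, in time $(\mathrm{nnz}(H)+N+d^\omega)\,\mathrm{polylog}(N/\eta)$.*

**Fact A.6** (Concavity). *For $X,Y\succ0$, we have $\log\det X\le\log\det Y+\operatorname{tr}(Y^{-1}(X-Y))$.*

## B Proof of the Lipschitz Bound

*Proof of Theorem 5.1.* Put $\Delta=A'-A$, and let a dot denote the derivative along the segment from $A$ to $A'$. Below, $A$ denotes the current point of that segment. Write

$$
W=\mathrm{diag}(w),\qquad M=M_t,\qquad N=\rho tM,\qquad \Gamma=M(I+N).
$$

Then $\Sigma=I+A\Gamma A^\top$, $0\preceq N\preceq\rho I$ and $\|\Gamma\|\le(1+\rho)/t$.

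Let $X=M^{1/2}(A^\top W\Delta+\Delta^\top WA)M^{1/2}$. We have

$$
\|X\|_F\le2\|W^{1/2}AM^{1/2}\|\cdot\|W^{1/2}\Delta M^{1/2}\|_F\le2\sqrt{2/t}\,\|\Delta\|_F,
$$

where the last step uses $A^\top WA\preceq M^{-1}$, $W\preceq2I$ and $M\preceq I/t$.

Since $\dot M=-M^{1/2}XM^{1/2}$ and $M$ commutes with $N$,

$$
\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}=-(I+N)^{-1/2}(X+XN+NX)(I+N)^{-1/2}.
$$

Work in an eigenbasis of $N$, with eigenvalues $\nu_j\in[0,\rho]$. Up to sign, the right side multiplies $X_{jk}$ by

$$
\frac{1+\nu_j+\nu_k}{\sqrt{(1+\nu_j)(1+\nu_k)}}\le\sqrt{\frac{1+\nu_j}{1+\nu_k}}+\sqrt{\frac{1+\nu_k}{1+\nu_j}}\le2\sqrt{1+\rho}.
$$

Hence $\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_F\le4\sqrt{2(1+\rho)/t}\,\|\Delta\|_F$.

Finally, $\dot\Sigma=A\dot\Gamma A^\top+\Delta\Gamma A^\top+A\Gamma\Delta^\top$. Both $\Sigma^{-1/2}$ and $\Sigma^{-1/2}A\Gamma^{1/2}$ have norm at most one. Therefore

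$$
\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F\le\|\Gamma^{-1/2}\dot\Gamma\,\Gamma^{-1/2}\|_F+2\|\Delta\Gamma^{1/2}\|_F\le(4\sqrt2+2)\sqrt{\frac{1+\rho}t}\,\|\Delta\|_F .
$$

Fact A.2 and $4\sqrt2+2<8$ finish the proof. ∎

## C Privacy Proof

**Lemma C.1** (Moment bound). *Let $\varphi,\varphi'$ be the densities of $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$, where $\mathsf d(\Sigma,\Sigma')\le D$. If $\alpha\ge1$ and $\alpha D\le1/4$, then $\mathbb E_\varphi[(\varphi/\varphi')^\alpha]\le e^{2\alpha^2D^2}$.*

*Proof.* After a linear change of variables, $\Sigma'=I$ and $\Sigma=\mathrm{diag}(e^{x_j})$ with $\sum_jx_j^2\le D^2$. Define

$$
g(x)=(1+\alpha)e^{\alpha x}-\alpha e^{(1+\alpha)x}.
$$

By Gaussian integration, the expectation equals $\prod_jg(x_j)^{-1/2}$ provided that every $g(x_j)$ is positive. We have $g(0)=1$. For $\alpha|x|\le1/4$,

$$
|g'(x)|=\alpha(1+\alpha)e^{\alpha x}|1-e^x|\le2\alpha^2|x|e^{1/2}\le4\alpha^2|x|.
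$$

So $g(x)\ge1-2\alpha^2x^2\ge7/8$, and $g(x)^{-1/2}\le e^{2\alpha^2x^2}$. ∎

*Proof of Theorem 6.1.* Put $\alpha=2\log(2/\delta)/\epsilon\ge1$. Call the $TJ$ pairs $(t,f)$ the *schedule*. Its law does not depend on the input. The *transcript* consists of $\widetilde A$ and all vectors $y_j$ drawn by Probe. The output is a function of the schedule, the transcript and independent coins.

**Cost of one sample.** Fix the schedule. Each $w_k$ lies in $[0,2]^n$ and is determined by earlier samples. The rescaled inputs are at Frobenius distance at most $\beta$. Given any past, Theorem 5.1 bounds the distance between the two covariances of the next sample by

$$
D=8\beta\sqrt{(1+\rho)/t}\le8\beta\sqrt{2\ell}/\tau .
$$

Since $\Lambda\ge\log(1/\delta)$, this is at most $1/(4\alpha)$ when $c_0$ is small.

**Total cost.** For each test, put $Z=\mathbf 1\{t\ge\tau,\ f\ge\tau/\ell\}/(tf)$. Its $2m$ samples contribute at most $192m\beta^2Z$ to $\sum D^2$. The samples in Step 1 of Factor contribute $64\beta^2TJ$ in total.

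The variables $Z$ are independent, with $Z\le\ell/\tau^2$ and $\mathbb EZ=\ell\log(\ell/\tau)\le2\ell^2$. Apply Markov's inequality to $\exp(\tau^2\sum Z/\ell)$, using $e^x\le1+2x$ on $[0,1]$. With probability at least $1-\delta/2$,

$$
\sum Z\le4TJ\ell^2+\ell\tau^{-2}\log(2/\delta)=O(\Lambda\ell^3/\tau^2).
$$

For such a schedule and small $c_0$,

$$
\sum D^2=O(\beta^2\Lambda\ell^4/\tau^2)\le\frac{\epsilon^2}{16\log(2/\delta)}=\frac\epsilon{8\alpha}.
$$

**Composition.** For $\widetilde A$, the $\alpha$-th moment of the likelihood ratio is at most $e^{\alpha(\alpha+1)D_0^2/2}\le e^{2\alpha^2D_0^2}$, where $D_0^2=\epsilon_0^2/\sigma^2=\epsilon/(8\alpha)$. Let $\mathcal L$ be the log-likelihood ratio of the whole transcript. Applying Lemma C.1 conditionally to each sample gives

$$
\mathbb E\,e^{\alpha\mathcal L}\le\exp\Big(2\alpha^2\Big(D_0^2+\sum D^2\Big)\Big)\le e^{\alpha\epsilon/2}.
$$

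Thus $\Pr[\mathcal L>\epsilon]\le e^{-\alpha\epsilon/2}=\delta/2$. This proves the $(\epsilon,\delta/2)$ inequality for each such schedule. The remaining schedules have probability at most $\delta/2$. ∎

## D Convergence Proof

Throughout, $\tau\le1/600$ and $\ell\ge6$.

### D.1 Moments of the Factor

Fix $w$ and $i$, and write $\theta=\theta_i$. For one test, let $g=1/(bt)$ if the test is performed and $U_i>4U_i'$. Otherwise let $g=0$.

**Lemma D.1** (One test). *We have $b\ge1/7$, and hence $0\le g\le7/\tau$. Moreover,*

$$
\Big|\mathbb Eg-\log\frac{1+h_i(w,\tau)}{1+h_i(w,1)}\Big|\le7\tau,\qquad
\mathbb Eg^2\le\frac{7\ell\,\theta(\tau)}\tau+49\tau .
$$

*Proof.* By the chi-squared moment generating function,

$$
\Pr[\zeta<1]=\Pr[\chi>2\chi']\le\mathbb Ee^{(\chi-2\chi')/8}=(9/8)^{-m/2}\le\tau^2 .
$$

Also $\Pr[\zeta\le3]=1/2$. Therefore $b\ge\frac13(\frac12-\tau^2)\ge\frac17$.

Given $(t,f)$, the pair $(U_i,U_i')$ has the law of

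$$
\frac{1+h_i(w,t)}m\,\Big(\Big(1+\frac{\theta(t)}f\Big)\chi,\ \chi'\Big).
$$

So $U_i>4U_i'$ is the event $\theta(t)>f\zeta$, with $\zeta$ independent of $(t,f)$. Since $f$ is uniform and $\theta(t)\le1$,

$$
\Pr[\theta(t)>f\zeta,\ \zeta\ge1\mid t]=b\,\theta(t).
$$

Skipping small $f$ removes probability at most $\tau/\ell$. The event $\zeta<1$ adds at most $\tau^2$. Thus, for $t\ge\tau$,

$$
b\,\theta(t)-\tau/\ell\le\Pr[g\ne0\mid t]\le b\,\theta(t)+\tau^2 .
$$

Divide by $bt$ and integrate over $[\tau,1]$. By (3) and $\tau^2\le\tau/\ell$, this gives the bound on $\mathbb Eg$. Similarly,

$$
\mathbb Eg^2\le\int_\tau^1\frac{b\,\theta(t)+\tau^2}{b^2t^2}\,dt\le7\,\frac{\theta(\tau)}\tau\int_\tau^1\frac{dt}t+49\tau,
$$

where the last step uses that $\theta(t)/t$ is nonincreasing, by Part 4 of Fact 3.3. ∎

*Proof of Lemma 7.1.* We can write

$$
F_i=(1+h_i(w,1))\cdot\frac{\chi_0}J\cdot\prod_{j=1}^J(1-g_j/J)^{-1},
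$$

where $\chi_0\sim\chi_J^2$ and the copies $g_j$ of $g$ are all independent. Since $g/J\le1/2$, we have $F_i>0$ almost surely. Next,

$$
\mathbb E[1/F_i]=\frac{J}{J-2}\cdot\frac{(1-\mathbb Eg/J)^J}{1+h_i(w,1)}\le\frac{e^{\tau-\mathbb Eg}}{1+h_i(w,1)}\le\frac{e^{8\tau}}{1+h_i},
$$

where the first step uses $\mathbb E[1/\chi_0]=1/(J-2)$ and the last uses Lemma D.1. Also,

$$
\begin{aligned}
\mathbb E[F_i]&\le(1+h_i(w,1))\exp(\mathbb Eg+2\mathbb Eg^2/J)\\
&\le e^{8\tau}(1+h_i)\,e^{0.14\,\theta(\tau)}\\
&\le e^{8\tau}(1+h_i)(1+\theta(\tau)/6).
\end{aligned}
$$

The first step uses $(1-x)^{-1}\le1+x+2x^2$ on $[0,1/2]$. The second uses Lemma D.1 and $J\ge100\ell/\tau$. The third uses $e^{0.14x}\le1+x/6$ on $[0,1]$. Finally, $(1+h_i)\theta(\tau)=\tau q_i$. ∎

### D.2 The Trace Bound

*Proof of Lemma 7.2.* By the hypothesis and Fact 3.1,

$$
\operatorname{tr}Q_*^{-1}\le\frac dn\sum_ia_i^\top Q_*^{-1}a_i\le d .
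$$

Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $N=Q_*^{1/2}M_\tau Q_*^{1/2}$. Then

$$
\sum_j\frac1{\nu_j}=\operatorname{tr}\big(Q_*^{-1}(Q(w)+\tau I)\big)\le d+\tau d.\tag{4}
$$

Put $z_i=Q_*^{-1/2}a_i$, so that $h_i(w,\tau)=z_i^\top Nz_i$. The vectors $z_i$ have unit length on the support of $w^*$, and $\sum_iw_i^*z_iz_i^\top=I$. Jensen's inequality in the eigenbasis of $N$ gives

$$
\sum_iw_i^*\log\frac{1+h_i(w,\tau)}2\ge\sum_iw_i^*\,z_i^\top\log\Big(\frac{I+N}2\Big)z_i=\sum_j\log\frac{1+\nu_j}2.\tag{5}
$$

Consider $\psi(\nu)=\log\frac{1+\nu}2+\frac12(\frac1\nu-1)$. It satisfies

$$
\psi(1)=0,\qquad\psi'(\nu)=\frac{(2\nu+1)(\nu-1)}{2\nu^2(1+\nu)} .
$$

So $\psi\ge0$, and $\psi(\nu)\ge\log2-\frac13>\frac13$ for $\nu\ge3$. Let $R$ be the number of $\nu_j$ exceeding $3$. By (4), the right side of (5) is at least $R/3-\tau d/2$.

It remains to bound $R$ from below. There is a positive semidefinite $Y$ of rank $R$ with $M_\tau\preceq3Q_*^{-1}+Y$. Take the trace of $M_\tau$ separately on $\ker Y$ and on its orthogonal complement. Since $M_\tau\preceq I/\tau$, this gives $\operatorname{tr}M_\tau\le3d+R/\tau$. Substituting $R\ge\tau\operatorname{tr}M_\tau-3\tau d$ proves the lemma. ∎

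### D.3 Telescoping

*Proof of Theorem 7.3.* The notion of approximate weights is unchanged by rescaling $A$, so we work with the rescaled matrix. The hypothesis then says that $\frac dnA^\top A\succeq I$. Write

$$
h_{k,i}=h_i(w_k,\tau),\quad \mu_k=\frac\tau d\operatorname{tr}(Q(w_k)+\tau I)^{-1},\quad \mu=\frac1T\sum_k\mu_k,\quad \Phi_k=\sum_ip_{k,i}.
$$

**Step 1: growth of the total weight.** Fix $k$, and put $s_i=h_{k,i}+\tau q_i(w_k,\tau)/6-1$. If $\lambda_kp_{k,i}>w_{k,i}$, then $w_{k,i}=2$. In that case Fact 3.3 gives $\tau q_i(w_k,\tau)\le h_{k,i}\le1/2$, so $s_i<0$. Consequently,

$$
\lambda_k\sum_ip_{k,i}s_i\le\sum_iw_{k,i}s_i\le d\mu_k/6,
$$

where the last step uses Fact 3.3 and $\sum_iw_{k,i}=d$. Since $\lambda_k\Phi_k\ge d$, Lemma 7.1 yields

$$
\mathbb E[\Phi_{k+1}\mid\text{past}]\le e^{8\tau}\Phi_k(2+\mu_k/6)\le2\Phi_k\,e^{8\tau+\mu_k/12}.\tag{6}
$$

**Step 2: comparison with one row.** By (6), Lemma 7.1 and iterated conditioning, each of the following $n+1$ nonnegative variables has mean at most one:

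$$
\frac{\Phi_{T+1}}n\prod_{k=1}^T\frac{e^{-8\tau-\mu_k/12}}2,\qquad\qquad
\frac1{p_{T+1,i}}\prod_{k=1}^Te^{-8\tau}(1+h_{k,i})\quad(i\in[n]).
$$

With probability at least $1-\delta_0/2$, all of them are at most $4n/\delta_0\le e^{\tau T}$. Assume this event. Multiply the first variable by the one for row $i$, and use $p_{T+1,i}\le\Phi_{T+1}$ and $\log n\le\tau T$. We obtain

$$
\frac1T\sum_k\log\frac{1+h_{k,i}}2\le19\tau+\frac\mu{12}\qquad\text{for all }i.\tag{7}
$$

**Step 3: removing $\mu$.** Average (7) with the weights $w_i^*/d$, and apply Lemma 7.2 to each $w_k$. This gives

$$
\frac\mu3-\frac32\tau\le19\tau+\frac\mu{12}.
$$

So $\mu\le82\tau$, and the right side of (7) is at most $26\tau$.

**Step 4: the output.** For $a_i\ne0$,

$$
\log h_i(\bar w,\tau)\le\frac1T\sum_k\log h_{k,i}\le\frac2T\sum_k\log\frac{1+h_{k,i}}2\le52\tau,
$$

where the first step is Part 3 of Fact 3.3 and the second is $\sqrt h\le(1+h)/2$.

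By construction, $\sum_iv_i=d$ and $0<v_i\le2$. Since $\frac dnA^\top A\succeq I$, we also have $(1+\tau)Q(v)\succeq Q(\bar w)+\tau I$. Hence

$$
a_i^\top Q(v)^{-1}a_i\le(1+\tau)e^{52\tau}\le e^{53\xi/60}\le1+\xi .
$$

Zero rows satisfy this bound trivially. ∎

### D.4 From the Weights to the Ellipsoid

*Proof of Theorem 7.4.*

**Step 1: sampling.** Apply Fact A.4 to the matrices $u_iQ(v)^{-1/2}a_ia_i^\top Q(v)^{-1/2}$ and to the scalars $u_i/d$. In both cases, every random summand has norm at most $\xi^2/(2\Lambda)$. The scalar ones are in fact at most $\xi^2/(4\Lambda)$. Except with probability $2de^{-\Lambda}\le\delta_0/4$, we get $Q(u)\succeq(1-\xi)Q(v)$ and $\sum_iu_i\le(1+\xi)d$.

Fix such a $u$, and note that $u_i\le2$. Define

$$
B=\mathrm{diag}(u)^{1/2}A,\quad N=\sigma\,\mathrm{diag}(u)^{1/2}G,\quad Q=B^\top B,\quad S=Q+\gamma I.
$$

Then $\widehat Q=(B+N)^\top(B+N)+\gamma I$, and $a_i^\top Q^{-1}a_i\le1+3\xi\le2$ for every $i$. Summing over $i$ and using $A^\top A\succeq nr^2I$ gives $\operatorname{tr}Q^{-1}\le2/r^2$. By the definition of $\gamma$ and the hypothesis $\gamma\le\xi dr^2$,

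$$
\gamma\operatorname{tr}Q^{-1}\le2\xi d,\qquad\sigma^2\operatorname{tr}Q^{-1}=O(\xi),\qquad\sigma^2\Lambda/\gamma=O(\xi).\tag{8}
$$

**Step 2: the noise.** Let $x_i=S^{-1}a_i$ and $z_i=N^\top Bx_i$. Since $\|Bx_i\|^2\le a_i^\top S^{-1}a_i\le2$, the vector $z_i$ is a centered spherical Gaussian with coordinate variance at most $4\sigma^2$. The scalar $\operatorname{tr}(S^{-1}B^\top N)$ is a centered Gaussian with variance at most $2\sigma^2\operatorname{tr}S^{-1}$.

Apply Fact A.3, the scalar Gaussian tail bound and a union bound. For a suitable absolute constant $C_0$, the following hold for all $i$, except with probability $\delta_0/4$:

$$
\begin{aligned}
\|N\|^2&\le C_0\sigma^2(d+\Lambda)\le\gamma/2, &\qquad |x_i^\top z_i|&\le C_0\sigma\sqrt\Lambda\,\|x_i\|,\\
z_i^\top S^{-1}z_i&\le C_0\sigma^2(\operatorname{tr}S^{-1}+\Lambda/\gamma), &\qquad |\operatorname{tr}(S^{-1}B^\top N)|&\le C_0\sigma\sqrt{\Lambda\operatorname{tr}S^{-1}} .
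\end{aligned}
$$

By (8), the last two bounds are $O(\xi)$ and $O(\xi\sqrt d)$, respectively. The first implies $\widehat Q\succeq Q/2-N^\top N+\gamma I\succeq S/2$.

**Step 3: $E\subseteq P$.** Drop the index $i$. We have the identities

$$
\widehat Qx-a=z+(B+N)^\top Nx,\qquad x^\top\widehat Qx=a^\top x+2x^\top z+\|Nx\|^2 .
$$

Therefore

$$
\begin{aligned}
a^\top\widehat Q^{-1}a&=2a^\top x-x^\top\widehat Qx+\|\widehat Q^{-1/2}(\widehat Qx-a)\|^2\\
&\le a^\top S^{-1}a+2|x^\top z|+\|Nx\|^2+4z^\top S^{-1}z\\
&\le a^\top S^{-1}a+\gamma\|x\|^2+O(\xi)\\
&\le a^\top Q^{-1}a+O(\xi).
\end{aligned}
$$

The first step expands a square. The second uses the two identities, $\widehat Q\succeq S/2$ and $\|\widehat Q^{-1/2}(B+N)^\top\|\le1$. The third uses $2|x^\top z|\le\frac\gamma2\|x\|^2+2C_0^2\sigma^2\Lambda/\gamma$, together with $\|N\|^2\le\gamma/2$ and (8). The last uses $Q^{-1}-S^{-1}=\gamma Q^{-1}S^{-1}\succeq\gamma S^{-2}$.

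So $a_i^\top\widehat Q^{-1}a_i\le1+C_1\xi$ for an absolute constant $C_1$, which gives $E\subseteq P$.

**Step 4: volume.** Three applications of Fact A.6 give

$$
\begin{aligned}
\log\det\widehat Q-\log\det S&\le2\operatorname{tr}(S^{-1}B^\top N)+\|N\|^2\operatorname{tr}S^{-1}=O(\xi d),\\
\log\det S-\log\det Q&\le\gamma\operatorname{tr}Q^{-1}\le2\xi d,\\
\log\det Q-\log\det Q_*&\le\textstyle\sum_iu_i\,a_i^\top Q_*^{-1}a_i-d\le\xi d .
\end{aligned}
$$

The factor $1+C_1\xi$ adds at most $C_1\xi d$ to the log-determinant. Summing proves the volume bound.

**Step 5: outer containment.** Let $x\in P$. Then $\|Ax\|\le\sqrt n$, so $\|x\|\le1/r$. Thus $\|Bx\|^2\le(1+\xi)d$ and $\gamma\|x\|^2\le\xi d$. Since $\sigma^2\Lambda=O(\xi\gamma)=O(\xi^2dr^2)$, we also have $\|Nx\|=O(\sqrt d\,(\sigma/r+\xi))$. Hence $(x^\top\widehat Qx)^{1/2}\le(1+O(\xi+\sigma/r))\sqrt d$. ∎

## E Proof of the Lower Bounds

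Both constructions are padded with zero rows to reach $n$ rows. We write $e_1,\dots,e_d$ for the standard basis.

### E.1 The Weights

*Proof of Theorem 4.2, Part 1.* Let $k=\lfloor n/d\rfloor\ge2$ and $a=r\sqrt{n/k}\le r\sqrt{2d}$. For $x\in[k]^d$, the matrix $A_x$ has rows indexed by $(i,j)\in[d]\times[k]$. Row $(i,j)$ equals $a\sqrt{1+10\xi}\,e_i$ if $j=x_i$, and $ae_i$ otherwise. Then $\sigma_{\min}(A_x)\ge r\sqrt n$. Let $\Gamma(x)=\{(i,x_i):i\in[d]\}$ be the set of long rows.

**Decoding.** Given an output $v$, put $V_i=\sum_jv_{ij}$ and

$$
S=\{(i,j):V_i\le1+\xi,\ v_{ij}>V_i/2\}.
$$

Suppose that $v$ is accurate for $A_x$. The constraint of row $(i,x_i)$ reads

$$
V_i+10\xi\,v_{i,x_i}\ge\frac{1+10\xi}{1+\xi}.\tag{9}
$$

As $v_{i,x_i}\le V_i$, this implies $V_i\ge1-\xi$ for all $i$. Since $\sum_iV_i\le d$, at least $d/2$ blocks have $V_i\le1+\xi$. In each of them, (9) gives

$$
v_{i,x_i}\ge\frac{8-\xi}{10(1+\xi)}>\frac{1+\xi}2\ge\frac{V_i}2 .
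$$

Thus $S\subseteq\Gamma(x)$ and $|S|\ge d/2$. Define the event $\mathcal E(x,i)=\{(i,x_i)\in S\subseteq\Gamma(x)\}$. We have shown that $\sum_i\Pr_{A_x}[\mathcal E(x,i)]\ge d/3$ for every $x$.

**Counting.** Suppose that $x'$ differs from $x$ exactly in coordinate $i$. Then $A_x$ and $A_{x'}$ are joined by $g=2\lceil5\xi a/\epsilon_0\rceil$ steps. By Fact A.1,

$$
\Pr_{A_x}[\mathcal E(x,i)]\le e^{g\epsilon}\big(\Pr_{A_{x'}}[\mathcal E(x,i)]+\delta/\epsilon\big).
$$

On $\mathcal E(x,i)$, we have $S\setminus\Gamma(x')=\{(i,x_i)\}$. So for fixed $x'$, these events are disjoint over the $d(k-1)$ choices of $(x,i)$. Sum over all triples $(x,i,x')$ and divide by their number $k^dd(k-1)$. This yields

$$
\frac13\le e^{g\epsilon}\Big(\frac1{d(k-1)}+\frac\delta\epsilon\Big)\le4e^{g\epsilon-s_1},
$$

where the last step uses $d(k-1)\ge n/3$. Since $\epsilon\le1$,

$$
10\xi a\epsilon/\epsilon_0\ge g\epsilon-2\ge s_1-\log12-2\ge s_1/2 .
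$$

Therefore $\epsilon_0\le20\xi a\epsilon/s_1\le30\,\epsilon\xi r\sqrt d/s_1$. ∎

### E.2 The Ellipsoid

*Proof of Theorem 4.2, Part 2.* Write $s=s_2$. Let $k=\lfloor n/d\rfloor-1\ge n/(3d)$, $a=r\sqrt{n/k}\le r\sqrt{3d}$ and $\eta=100\sqrt{\xi/d}$. Let $X$ be a uniformly random $\lfloor d/2\rfloor\times\lceil d/2\rceil$ matrix with entries $\pm\eta$, and put

$$
B_X=\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad Q_X=4a^2B_X^\top B_X .
$$

The input $A_X$ consists of the $d$ rows of $2aB_X$ and $k$ copies of each $ae_i$. Then $\sigma_{\min}(A_X)\ge r\sqrt n$. Call $X$ *tame* if $\|X\|\le1$. By Fact A.3, $\mathbb E\|X\|=O(\sqrt\xi)$. So $X$ is tame with probability at least $0.99$ when $\xi_0$ is small.

**Decoding.** For tame $X$ we have $\|B_X^{-1}\|\le2$. Every row $y$ of $A_X$ therefore satisfies $y^\top Q_X^{-1}y\le1$, so $E(Q_X)\subseteq P$. If $E(\widehat Q)$ is a $(1+\xi)$-approximate ellipsoid for $A_X$, it follows that

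$$
\det\widehat Q\le e^{\xi d}\det Q_X=e^{\xi d}(4a^2)^d,\qquad\operatorname{tr}(\widehat Q^{-1}Q_X)\le d .
$$

Suppose that one ellipsoid is accurate for two tame matrices $X$ and $X'$. Put $\overline Q=(Q_X+Q_{X'})/2$ and $D=(X-X')/2$. Then $\operatorname{tr}(\widehat Q^{-1}\overline Q)\le d$, so $\det\overline Q\le\det\widehat Q$ by the AM–GM inequality. Taking a Schur complement gives $\det\overline Q=(4a^2)^d\det(I+D^\top D)$. Since $\|D\|\le1$,

$$
\tfrac12\|D\|_F^2\le\log\det(I+D^\top D)\le\xi d .
$$

Hence $X$ and $X'$ differ in at most $2\xi d/\eta^2=d^2/5000$ entries.

Given the output, let $\widehat X$ be the first tame sign pattern, in a fixed order, for which the output is accurate. Use a fixed pattern if there is none. With probability at least $0.99\cdot\frac23=0.66$, the matrix $\widehat X$ has at most $d^2/5000$ wrong entries.

**One segment.** Cut each row of $X$ into as many disjoint segments of length $s$ as possible. The segments cover at least half of the entries, so there are at least $d^2/(10s)$ of them. When decoding succeeds, less than a $0.01$ fraction of the segments contain more than $s/4$ errors. So some fixed segment is recovered with at most $s/4$ errors with probability at least $0.65$.

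Now replace this segment by zeros in the input. This moves one row by $2a\eta\sqrt s$, which takes $g=\lceil2a\eta\sqrt s/\epsilon_0\rceil$ steps. The new output is independent of the segment. By Hoeffding's inequality, it recovers the segment equally well with probability at most $e^{-s/8}$. Apply Fact A.1 for each $X$ and average:

$$
0.65\le e^{g\epsilon}(e^{-s/8}+\delta/\epsilon)\le2e^{g\epsilon-s/8}.
$$

Since $\epsilon\le1$ and $s\ge35$, we get $2a\eta\sqrt s\,\epsilon/\epsilon_0\ge s/8-2.13\ge s/16$. Therefore $\epsilon_0\le32a\eta\epsilon/\sqrt s=O(\epsilon r\sqrt{\xi/s})$. ∎

## F Proof of Main Theorem

*Proof of Theorem 4.1.* Run Algorithms 2 and 3 with $\xi/C$, $\delta/2$ and $\delta_0/2$ in place of $\xi$, $\delta$ and $\delta_0$, where $C$ is a large absolute constant. Assume first that Probe samples exactly.

**Privacy and accuracy.** Theorem 6.1 gives $(\epsilon,\delta/2)$-DP. For small $c$, condition (1) implies the hypothesis of Theorem 7.3. Conditions (1) and (2) give

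$$
\sigma^2\Lambda=O(c^2\xi^2dr^2),\qquad \sigma^2=O(c^2\xi r^2),
$$

respectively. For small $c$, these imply the hypothesis of Theorem 7.4. They also give $\sigma/r=O(c\sqrt\xi)$, which improves to $O(c\xi)$ under the stronger form of (2). Choosing first $C$ and then $c$, all the accuracy claims hold with probability at least $1-\delta_0/2$.

**Implementing Probe.** Let $W=\mathrm{diag}(w)$, and let $H$ be the matrix $W^{1/2}A$ stacked on $\sqrt t\,I$. For independent standard Gaussian vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^d$, the vector

$$
x=(H^\top H)^{-1}\big(A^\top W^{1/2}g+\sqrt{t(1+\rho)}\,g'\big)
$$

has covariance $M_t+\rho tM_t^2$. So each sample needs one linear solve, and there are $O(TJm)=O(\xi^{-2}\log^2(1/\xi)\log(n/\delta_0))$ samples in total.

Compute an approximation $\tilde x$ using Fact A.5. When the solver succeeds, the total variation distance between $\mathcal N(Ax,I)$ and $\mathcal N(A\tilde x,I)$ is at most

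$$
\|A(x-\tilde x)\|\le\eta\|A\|_F\|Hx\|/\sqrt t .
$$

We have $\mathbb E\|Hx\|^2\le d(1+\rho)$ and $(1+\rho)/t\le2\ell/\tau^2$. So, given any past, a sample is within total variation distance $\eta(1+\|A\|_F\sqrt{2d\ell}/\tau)$ of its ideal law. Here $A$ is the input rescaled by $\beta/\epsilon_0\le1/\epsilon_0$.

Choose $\eta$ so that these errors sum to at most $\delta^2\delta_0/4$. Then, on every input, the implemented and ideal outputs are this close in total variation. Since $e^\epsilon\le1/\delta$, the additive privacy parameter grows by at most $(1+e^\epsilon)\delta^2\delta_0/4\le\delta/2$. The failure probability grows by at most $\delta_0/2$.

**Running time.** Each solve takes time $\widetilde O(\mathrm{nnz}(A)+n+d^\omega)$. Each $\lambda_k$ is found by sorting. Algorithm 3 needs only the rows of $\widetilde A$ with $u_i>0$. There are $O(\xi^{-2}\Lambda d)$ such rows in expectation, so $\widehat Q$ is formed in expected time $O(n+\xi^{-2}\Lambda d^\omega)$. Adding these costs gives the stated bound. ∎
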